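\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Alignment Games with Tolerances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In an alignment game, a Hider and a Searcher each choose a set, and the Searcher is charged for her errors of commission and of omission. We ask what happens if small errors are forgiven. The Searcher pays one fixed fine if her commission error exceeds a given tolerance, and another if her omission error does. The errors are measured by two arbitrary positive densities, and the players may choose any measurable sets.

On the unit interval, the value of this game is a staircase function of the tolerances. Apart from a sequence of curves on which it jumps, the value exists and belongs to a list that depends only on the fines. For unit fines the list is $0,\frac12,\frac23,\frac34,\ldots,1$. The proof rests on a minimax theorem for chains of strategies. For discrete games whose tolerances are bounded away from the jumps, the same formula holds with an error that is exponentially small when the individual weights are small.

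We locate the jumps in closed form when the two densities are proportional. In general they accumulate on a frontier determined by the additive game of Gerum and Lidbetter. We give a sharp bound on their distance from this frontier, attained by proportional densities, and prove that the relative distance of the $m$th jump is asymptotic to $\pi^2J/m^2$ for an explicit constant $J$.
\end{abstract}

\section{Introduction}

Interventions are often judged against a standard. A screening program may be allowed a certain number of false alarms and a certain number of missed cases. A contractor cleaning a polluted site may have an allowance for clean soil removed needlessly, and a legal limit on the contamination left behind. In such settings an error within its allowance is free, and an error beyond it triggers a sanction. The decision maker then cares about the probability of breaching each limit, which the expected sizes of the errors do not determine.

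\cite{GL} model the conflict between the two kinds of error by {\em alignment games}. A Hider picks a subset $H$ of a ground set $Q$, a Searcher simultaneously picks a subset $S$, and she pays him $C(S\setminus H)+\Pi(H\setminus S)$. Their definition allows any set functions $C$ and $\Pi$, but in all the games they solve these functions are additive. In this paper we take each to be a threshold function. The Searcher pays a fine $K$ if the weight of $S\setminus H$ exceeds $a$, and a fine $L$ if the weight of $H\setminus S$ exceeds $b$. The two weights may be unrelated, so the places where a needless search is most harmful need not be those where a miss is most harmful.

One would expect the possible values of this game to depend on the weights in a complicated way. On a continuous domain, away from the jumps, they do not depend on the weights at all. The value is either $\min\{K,L\}$, which the Searcher secures by searching everything or nothing, or one of the numbers
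\[
V_m=KL\,\frac{K^{m-1}-L^{m-1}}{K^m-L^m},\qquad m=1,2,\ldots,
\]
read as $K(1-1/m)$ if $K=L$. The weights and tolerances determine only the integer $m$, and $m$ does not depend on the fines. Each player draws one of $m$ profiles of inclusion probabilities from a truncated geometric distribution, and then picks a finely scattered random set with that profile.

Alignment games belong to the family of geometric games of \cite{Ruckle}. Within that family, the number hides game \citep{BBF} has a payoff that is linear in the overlap of the two sets. In accumulation games \citep{KR,AFK}, the outcome depends on whether a single quantity passes a threshold. Our game has two thresholds that pull in opposite directions, and we know of no earlier solution of it. Even the existence of a value needs proof, since a game on the unit square with a step function payoff may have none \citep{SW}.

There is also a connection with games with vector payoffs. The frontier on which our jumps accumulate is given by the condition of \cite{Blackwell} for the Searcher to keep both long-run average errors within tolerance in repeated play. Our results describe what she can achieve in a single play.

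Several of our tools are classical. When the weights are proportional, our equilibrium conditions reduce to the recurrence for the {\em chain sequences} of \cite{Wall}, from which we take the word ``chain''. The trigonometric solution of that recurrence is familiar from orthogonal polynomials \citep{IL} and nontransitive random variables \citep{Usiskin,Komisarski}. For general weights the scalar recurrence no longer describes the game, and we replace it by a minimax theorem, proved with the fixed point theorem of \cite{Kakutani}. Our asymptotic result uses the passage time of an iteration through a narrow bottleneck, as in \cite{PM}.

Section~\ref{sec:def} defines the game, together with a fractional version. Section~\ref{sec:frac} proves the minimax theorem and solves the fractional game for all parameters. Section~\ref{sec:sets} transfers the solution to discrete and continuous domains, away from the jumps. We locate the jumps exactly for proportional weights in Section~\ref{sec:prop}, and give a sharp bound and their asymptotics for general weights in Section~\ref{sec:gen}.

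\section{Game Definition}\label{sec:def}

The ground set $Q$ is either $[n]=\{1,\ldots,n\}$ or $[0,1]$. Integrals are over $Q$, with respect to counting measure or Lebesgue measure. We are given a {\em cost density} $c$ and a {\em penalty density} $p$, both positive and integrable, and we write $c(E)$ and $p(E)$ for their integrals over a set $E$. (The letter $\pi$ keeps its usual meaning.) We are also given {\em tolerances} $a,b>0$ and {\em fines} $K,L>0$.

In the {\em tolerance game}, the players choose arbitrary measurable sets $H,S\subseteq Q$, and the payoff is
\[
P(H,S)=K\cdot\mathbf 1[c(S\setminus H)>a]+L\cdot\mathbf 1[p(H\setminus S)>b].
\]
The Hider maximizes and the Searcher minimizes. The game has {\em value} $V$ if, for every $\varepsilon>0$, each player has a mixed strategy that guarantees $V$ to within $\varepsilon$ against every pure strategy of the other. All our mixed strategies have finite support.

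In the {\em fractional game}, the Hider and the Searcher instead choose measurable functions $x,y:Q\to[0,1]$, which we call {\em profiles}. The commission and omission errors, in units of their tolerances, are
\[
f(x,y)=\frac1a\int c\,y(1-x),\qquad g(x,y)=\frac1b\int p\,x(1-y),
\]
and the payoff is $K\cdot\mathbf 1[f(x,y)>1]+L\cdot\mathbf 1[g(x,y)>1]$. The tolerance game is the restriction of this game to indicator functions.

Both $f$ and $g$ are non-negative and affine in each argument. The function $f$ is non-increasing in $x$ and non-decreasing in $y$, and the reverse holds for $g$. Also,
\[
f(x,0)=f(1,y)=g(x,1)=g(0,y)=0.
\]

Finally, let $Z_m=\sum_{i=1}^mK^{m-i}L^{i-1}$, with $Z_0=0$, and for $m\ge1$ let
\[
V_m=\frac{KL\,Z_{m-1}}{Z_m}=L\left(1-\frac1{1+(K/L)+\cdots+(K/L)^{m-1}}\right).
\]
These numbers increase from $V_1=0$ to the limit $V_\infty=\min\{K,L\}$.

\section{The Fractional Game}\label{sec:frac}

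We introduce a class of strategies for each player in Subsection~\ref{sec:chains}, and show in Subsection~\ref{sec:minimax} that the two classes give matching guarantees.

\subsection{Chains}\label{sec:chains}

A {\em Searcher chain of order $m$} is a sequence of profiles $y_1,\ldots,y_m$. Its {\em level} is the least $t$ such that
\begin{equation}\label{eq:S}
f(0,y_1)\le t,\qquad g(1,y_m)\le t,\qquad \min\{g(x,y_i),f(x,y_{i+1})\}\le t
\end{equation}
for all profiles $x$ and all $1\le i<m$. Thus her first profile never searches too much, her last never searches too little, and whenever one searches too little, the next does not search too much.

A {\em Hider chain of order $m$} is a sequence of profiles $x_0,\ldots,x_m$. Its {\em level} is the greatest $t$ such that
\begin{equation}\label{eq:H}
\max\{f(x_{i-1},y),g(x_i,y)\}\ge t
\end{equation}
for all profiles $y$ and all $1\le i\le m$. A Hider chain of order $0$ has level $\infty$. We do not require the profiles in either kind of chain to be increasing.

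\begin{lemma}\label{lem:mix}
Let $m\ge1$.
\begin{enumerate}[(i)]
\item Given a Searcher chain of order $m$ and level at most $t$, let $y=y_i$ with probability $K^{m-i}L^{i-1}/Z_m$. Then for every profile $x$,
\[
K\Pr(f(x,y)>t)+L\Pr(g(x,y)>t)\le V_m.
\]
\item Given a Hider chain of order $m-1$ and level at least $t$, let $x=x_i$ with probability $K^iL^{m-1-i}/Z_m$. Then for every profile $y$,
\[
K\Pr(f(x,y)\ge t)+L\Pr(g(x,y)\ge t)\ge V_m.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For part (i), call the probabilities $q_1,\ldots,q_m$, so that $Lq_i=Kq_{i+1}$. By~\eqref{eq:S} and monotonicity, neither $f(x,y_1)$ nor $g(x,y_m)$ exceeds $t$. The remaining errors form the pairs $g(x,y_i),f(x,y_{i+1})$ for $i<m$. At most one member of each pair exceeds $t$, so the $i$th pair contributes at most $Lq_i$. The total is at most $L(q_1+\cdots+q_{m-1})=V_m$.

For part (ii), call the probabilities $q_0,\ldots,q_{m-1}$, so that $Kq_{i-1}=Lq_i$. By~\eqref{eq:H}, the pair $f(x_{i-1},y),g(x_i,y)$ contributes at least $Lq_i$. The total is at least $L(q_1+\cdots+q_{m-1})=V_m$.
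\end{proof}

\subsection{A Minimax Theorem for Chains}\label{sec:minimax}

By Lemma~\ref{lem:mix}, a Searcher chain of order $m$ and level at most $1$ holds the payoff to $V_m$, while a Hider chain of order $m$ and level greater than $1$ raises it to $V_{m+1}$. We now show that one of the two always exists. This is why no value between $V_m$ and $V_{m+1}$ can occur.

\begin{theorem}\label{thm:minimax}
For each $m\ge1$, the minimum level of a Searcher chain of order $m$ is equal to the maximum level of a Hider chain of order $m$. Both are attained.
\end{theorem}

\begin{proof}
Suppose that some Searcher chain has level $t$ and some Hider chain has level greater than $t$. Then $f(x_0,y_1)\le t$, so $g(x_1,y_1)>t$, so $f(x_1,y_2)\le t$, and so on. We arrive at $g(x_m,y_m)>t$, contradicting $g(1,y_m)\le t$. Hence no Hider level exceeds a Searcher level.

For the reverse inequality, first let $Q=[n]$. Given profiles $x,x'$, let $R(x,x')$ be the set of profiles $y$ that minimize $\max\{f(x,y),g(x',y)\}$ and also satisfy $f(x,y)=g(x',y)$. To see that this set is non-empty, take any minimizer $y$. If $f(x,y)>g(x',y)$, move $y$ along the segment towards $0$. Then $f$ decreases to $0$ and $g$ stays non-negative, so at some point they are equal, and that point is again a minimizer. If $f(x,y)<g(x',y)$, move towards $1$ instead.

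Similarly, let $R'(y,y')$ be the set of profiles $x$ that maximize $\min\{g(x,y),f(x,y')\}$ and also satisfy $g(x,y)=f(x,y')$. Take any maximizer $x$. If $g(x,y)>f(x,y')$, move $x$ towards $0$. Then $g$ decreases to $0$ and $f$ does not decrease, so we meet a maximizer at which they are equal. In the opposite case, move towards $1$. So $R'(y,y')$ is also non-empty.

Each of these sets is convex, being the intersection of an affine subspace with the set of minimizers of a convex function or maximizers of a concave one. By continuity, $R$ and $R'$ have closed graphs. Kakutani's theorem states that a correspondence from a non-empty compact convex subset of Euclidean space to itself, with closed graph and non-empty convex values, has a fixed point. Putting $x_0=0$ and $x_m=1$, we therefore obtain profiles with
\[
y_i\in R(x_{i-1},x_i)\quad(1\le i\le m),\qquad x_i\in R'(y_i,y_{i+1})\quad(1\le i<m).
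\]
The equations in the definitions of $R$ and $R'$ give
\[
f(x_0,y_1)=g(x_1,y_1)=f(x_1,y_2)=\cdots=g(x_m,y_m).
\]
Call this number $t$. Each $y_i$ is a minimizer, so the Hider chain $x_0,\ldots,x_m$ has level $t$. Each $x_i$ with $1\le i<m$ is a maximizer, so the Searcher chain $y_1,\ldots,y_m$ also has level $t$.

Now let $Q=[0,1]$ and $\varepsilon>0$. Choose positive step functions $c',p'$ on a common partition into intervals, with $\int|c-c'|\le a\varepsilon$ and $\int|p-p'|\le b\varepsilon$. Replacing $c,p$ by $c',p'$ changes every level by at most $\varepsilon$. For the new densities, the finite case gives two chains of equal level whose profiles are constant on each interval. These levels remain valid against arbitrary opposing profiles, because averaging such a profile over each interval changes neither error. So for $c,p$, the infimum of the Searcher levels exceeds the supremum of the Hider levels by at most $2\varepsilon$, and hence the two are equal.

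Finally, the profiles form a weak$^*$ compact subset of $L^\infty$, on which $f$ and $g$ are separately continuous. The level of a Searcher chain is a supremum of continuous functions of the chain, so it attains its minimum. Likewise, the level of a Hider chain attains its maximum.
\end{proof}

We denote the common level in Theorem~\ref{thm:minimax} by $t_m$, and put $t_0=\infty$. These {\em critical levels} do not involve the fines. Multiplying both tolerances by $\lambda$ divides $t_m$ by $\lambda$, so the equation $t_m=1$ defines a curve in the $(a,b)$ quadrant that meets each ray from the origin exactly once. The next result shows that these curves are disjoint.

\begin{proposition}\label{prop:strict}
The critical levels are positive and strictly decreasing.
\end{proposition}

\begin{proof}
The Hider chain with every $x_i=1/2$ has level at least $\frac14\int\min\{c/a,p/b\}>0$. Truncating a Hider chain shows that $t_{m+1}\le t_m$. Suppose that $m\ge1$ is least such that $t_{m+1}=t_m=t$, and take chains $x_0,\ldots,x_{m+1}$ and $y_1,\ldots,y_m$ of level $t$. We make two observations.
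\begin{enumerate}[(a)]
\item For any $y$, if $f(x_{i-1},y)<t$ then $g(x_i,y)>t$. Otherwise, moving $y$ slightly towards $1$ would make both errors less than $t$.
\item For any $x$ and $i<m$, if $g(x,y_i)>t$ then $f(x,y_{i+1})<t$. Indeed, $f(0,y_{i+1})>t$, since otherwise $y_{i+1},\ldots,y_m$ would have level at most $t$, contrary to the choice of $m$. So if $f(x,y_{i+1})\ge t$, moving $x$ slightly towards $0$ would make both errors greater than $t$.
\end{enumerate}
If $g(x_1,y_1)>t$, then applying (b) and (a) alternately gives $g(x_m,y_m)>t$, which is impossible. In the same way, $g(x_2,y_1)>t$ would give $g(x_{m+1},y_m)>t$. So $g(x_1,y_1)\le t$ and $g(x_2,y_1)\le t$.

By (a), the second inequality gives $f(x_1,y_1)\ge t\ge f(0,y_1)$. Since $c$ is positive, $x_1y_1=0$ almost everywhere. But then $g(x_1,0)=g(x_1,y_1)\le t$ and $f(x_0,0)=0$, contradicting (a).
\end{proof}

Let $t_\infty=\lim t_m$. We can now solve the fractional game.

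\begin{theorem}\label{thm:frac}
If $t_m\le1<t_{m-1}$, the value of the fractional game is $V_m$. Optimal strategies are given by Lemma~\ref{lem:mix}, applied to a Searcher chain of order $m$ and level $t_m$, and a Hider chain of order $m-1$ and level $t_{m-1}$. In the remaining case, $t_\infty\ge1$, the value is $V_\infty$.
\end{theorem}

\begin{proof}
The first case follows from Lemma~\ref{lem:mix} and Theorem~\ref{thm:minimax}. In the second case, Proposition~\ref{prop:strict} gives $t_{m-1}>1$ for every $m$, so the Hider can guarantee every $V_m$. The Searcher pays at most $L$ with the profile $0$, and at most $K$ with the profile $1$.
\end{proof}

Note that for any densities, every one of the values $V_1,V_2,\ldots$ occurs as the tolerances shrink along a ray.

\section{Discrete and Continuous Domains}\label{sec:sets}

We now return to the game in which the players must choose sets. They can imitate a profile by using it as a list of independent inclusion probabilities. We use the inequality of \cite{Hoeffding}: if $X$ is a sum of independent random variables whose ranges have lengths $d_j$, then each of the events $X\ge\E X+\eta$ and $X\le\E X-\eta$ has probability at most $\exp(-2\eta^2/\sum_jd_j^2)$.

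\subsection{Discrete Games}

\begin{theorem}\label{thm:discrete}
Let $Q=[n]$ and $\Delta=\max\{\sum_j(c_j/a)^2,\sum_j(p_j/b)^2\}$. Suppose that $t_m\le1-\eta$ and $t_{m-1}\ge1+\eta$, where $\eta>0$. Then the value $V$ of the tolerance game satisfies
\[
|V-V_m|\le(K+L)e^{-2\eta^2/\Delta}.
\]
\end{theorem}

\begin{proof}
Put $\delta=e^{-2\eta^2/\Delta}$. The Searcher draws a profile $y$ as in Lemma~\ref{lem:mix}(i), from a chain of level $t_m$, and then includes each $j$ in $S$ independently with probability $y(j)$. Fix $H$ and condition on $y$. Then $f(\mathbf 1_H,\mathbf 1_S)$ has mean $f(\mathbf 1_H,y)$, and it is a sum of independent terms with ranges of length at most $c_j/a$. So if $f(\mathbf 1_H,y)\le1-\eta$, the fine $K$ is paid with probability at most $\delta$. The same holds for $g$ and the fine $L$. By the lemma with $t=1-\eta$, the expected payoff is at most $V_m+(K+L)\delta$.

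The Hider draws $x$ as in Lemma~\ref{lem:mix}(ii), from a chain of level $t_{m-1}$, and rounds it in the same way. Against a fixed $S$, an error with conditional mean at least $1+\eta$ is fined with probability at least $1-\delta$. So the expected payoff is at least $(1-\delta)V_m\ge V_m-(K+L)\delta$.
\end{proof}

For example, if all weights are $1$ and the tolerances are fixed fractions of $n$, then $\Delta$ has order $1/n$, and the bound is exponentially small in $n$.

\subsection{Unit Interval}

Since the players' sets need not be connected, the following result applies equally to the circle.

\begin{theorem}\label{thm:cont}
Consider the tolerance game on $Q=[0,1]$.
\begin{enumerate}[(i)]
\item If $t_m<1<t_{m-1}$, the value is $V_m$.
\item If $t_\infty\ge1$, the value is $V_\infty$.
\item If $t_m=1$, then for every $\varepsilon>0$ the Hider can guarantee at least $V_m-\varepsilon$ and the Searcher can guarantee at most $V_{m+1}+\varepsilon$.
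\end{enumerate}
In each case the players need only use finite unions of intervals.
\end{theorem}

\begin{proof}
Suppose that $t_m\le1-2\eta$ with $\eta>0$, and take a Searcher chain of order $m$ and level $t_m$. Divide $Q$ into $2^N$ equal intervals and replace each profile by its averages over these intervals. As $N\to\infty$ the averages converge almost everywhere. By dominated convergence, the errors against any profile $x$ converge, uniformly in $x$. So for large $N$ the averaged chain has level at most $1-\eta$.

The Searcher now proceeds as in the proof of Theorem~\ref{thm:discrete}, including whole intervals independently. For any measurable $H$, an interval $I$ contributes terms with ranges of length at most $c(I)/a$ and $p(I)/b$ to the two errors. Since $\sum_Ic(I)^2\le c(Q)\max_Ic(I)\to0$, and likewise for $p$, she guarantees $V_m+\varepsilon$ for large $N$.

Thus the Searcher can guarantee $V_m+\varepsilon$ whenever $t_m<1$. By the same averaging and rounding, the Hider can guarantee $V_m-\varepsilon$ whenever $t_{m-1}>1$. All three parts now follow from Proposition~\ref{prop:strict}, with the Searcher using $\emptyset$ or $Q$ in part (ii).
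\end{proof}

\section{Proportional Costs and Penalties}\label{sec:prop}

It remains to find the critical levels. We begin with the solution of a scalar recurrence, which we will use again in the next section. Given $A,B>0$ and $m\ge1$, put $\omega=\pi/(m+1)$ and
\[
s_j=\sin j\omega,\qquad D_j=Bs_j+As_{j+1},\qquad \tau=\frac1{A^2+B^2+2AB\cos\omega}.
\]
The numbers $D_0,\ldots,D_m$ are positive. Define
\begin{equation}\label{eq:ab}
\alpha_j=\frac{Bs_j}{D_j}\quad(0\le j\le m),\qquad \beta_i=\frac{\tau AD_{i-1}}{s_i}\quad(1\le i\le m).
\end{equation}

\begin{lemma}\label{lem:trig}
The numbers in~\eqref{eq:ab} lie in $[0,1]$, with $\alpha_0=0$ and $\alpha_m=1$. For $1\le i\le m$,
\[
\beta_i(1-\alpha_{i-1})=\tau A^2,\qquad \alpha_i(1-\beta_i)=\tau B^2,\qquad \frac{1-\beta_i}{\beta_i}=\frac BA\cdot\frac{D_i}{D_{i-1}}.
\]
\end{lemma}

\begin{proof}
Since $s_{i-1}+s_{i+1}=2s_i\cos\omega$, we have $AD_{i-1}+BD_i=s_i/\tau$, and so $1-\beta_i=\tau BD_i/s_i$. Also $1-\alpha_{i-1}=As_i/D_{i-1}$ and $s_0=s_{m+1}=0$. Each assertion follows by substitution.
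\end{proof}

Now suppose that $p$ is a constant multiple of $c$. Dividing $c$ and $a$ by $c(Q)$, and $p$ and $b$ by $p(Q)$, we may assume that $c=p$ and $c(Q)=1$.

\begin{theorem}\label{thm:prop}
If $c=p$ and $c(Q)=1$, then
\[
t_m=\frac1{a+b+2\sqrt{ab}\,\cos\frac{\pi}{m+1}}.
\]
Chains of this level are given by the constant profiles $x_j=\alpha_j$ and $y_i=\beta_i$, with $A=\sqrt a$ and $B=\sqrt b$.
\end{theorem}

\begin{proof}
Given a profile $x$, let $\xi=\int cx$, and let $1\le i<m$. If $\xi\le\alpha_i$, then $g(x,\beta_i)=\xi(1-\beta_i)/b\le\tau$. If $\xi\ge\alpha_i$, then $f(x,\beta_{i+1})=\beta_{i+1}(1-\xi)/a\le\tau$. Also $f(0,\beta_1)=g(1,\beta_m)=\tau$. So the Searcher chain has level $\tau$.

Given a profile $y$, we have $f(\alpha_{i-1},y)\ge\tau$ if $\int cy\ge\beta_i$, and $g(\alpha_i,y)\ge\tau$ otherwise. So the Hider chain has level at least $\tau$, and $t_m=\tau$.
\end{proof}

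The integer $m$ of Theorem~\ref{thm:frac} now has a geometric description. If $a+b\ge1$ then $m=1$, and if $\sqrt a+\sqrt b\le1$ then the value is $V_\infty$. Otherwise there is an obtuse triangle with sides $\sqrt a$, $\sqrt b$ and $1$. The sum $\phi$ of its two acute angles satisfies $a+b+2\sqrt{ab}\cos\phi=1$, so
\[
m=\lceil\pi/\phi\rceil-1.
\]

For $a=b$, the jumps are at $a=\frac12,\frac13,0.2928\ldots,0.2763\ldots$, decreasing to $\frac14$. As an illustration, take unit fines, measure errors by length, and forgive errors of either kind up to $0.3$. Then $m=3$ and the value is $2/3$. The Searcher chooses with equal probability among finely scattered random sets of density about $0.293$, $0.5$ and $0.707$. The Hider chooses with equal probability among the empty set, the whole interval and a finely scattered random half.

\section{General Costs and Penalties}\label{sec:gen}

For general densities we compare the critical levels with the values of additive alignment games. For $0\le\theta\le1$, let $c_\theta=\theta c/a$ and $p_\theta=(1-\theta)p/b$, and put
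\[
W(\theta)=\int\frac{c_\theta p_\theta}{c_\theta+p_\theta},\qquad w=\max_{0\le\theta\le1}W(\theta).
\]
For $Q=[n]$, the number $W(\theta)$ is the value found in Theorem~6 of \cite{GL} for the additive game with costs $c_\theta$ and penalties $p_\theta$.

The function $W$ is continuous and concave, vanishes at $0$ and $1$, and is positive in between. Fix a maximizer $\theta$, and write
\[
A=\theta,\qquad B=1-\theta,\qquad u=\frac{c_\theta}{c_\theta+p_\theta},\qquad v=1-u.
\]
Here $u$ and $v$ are the Hider's and Searcher's optimal inclusion probabilities in the additive game. In this section, $\E$ denotes the average over $Q$ with respect to the probability density $c_\theta v/w=p_\theta u/w$. With this notation,
\begin{equation}\label{eq:normal}
f(x,y)=\frac wA\,\E\left[\frac{y(1-x)}v\right],\qquad g(x,y)=\frac wB\,\E\left[\frac{x(1-y)}u\right].
\end{equation}
The derivative of the integrand of $W$ is $cv^2/a-pu^2/b$, which is dominated by $c/a+p/b$. Hence $0=W'(\theta)=w(\E v/A-\E u/B)$. Since $u+v=A+B=1$, this gives
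\begin{equation}\label{eq:means}
\E v=A,\qquad \E u=B.
\end{equation}

\subsection{A Sharp Bound}

Our next theorem identifies $t_\infty$. It also shows that, among all games with the same $w$ and $\theta$, the proportional game is the worst for the Searcher at every order $m$.

\begin{theorem}\label{thm:bound}
For all densities and tolerances, and all $m\ge1$,
\[
w<t_m\le\frac{w}{1-4\theta(1-\theta)\sin^2\frac{\pi}{2m+2}}\le\frac{w}{\cos^2\frac{\pi}{2m+2}}.
\]
In particular, $t_\infty=w$. The middle inequality is an equality if $c$ and $p$ are proportional, and the last is an equality if $\theta=1/2$.
\end{theorem}

\begin{proof}
By~\eqref{eq:normal}, $Af(u,y)+Bg(u,y)=w$ for every $y$. So the Hider chain $u,\ldots,u$ has level at least $w$, and $t_m>t_{m+1}\ge w$.

For the upper bound we may assume that $A\ge B$. Indeed, exchanging $(c,a)$ with $(p,b)$ exchanges $A$ with $B$, and it preserves $t_m$, as we see by reversing each chain and subtracting its profiles from $1$. Take $\tau,\alpha_i,\beta_i$ from Section~\ref{sec:prop}, with the present $A$ and $B$. Since $A+B=1$, we have $1/\tau=1-4AB\sin^2(\omega/2)\le1$. We will construct a Searcher chain of level at most $\tau w$.

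Define $\rho_m=1$, and define $\rho_{m-1},\ldots,\rho_0$ in turn by
\begin{equation}\label{eq:rho}
\beta_i(1-\rho_{i-1})-A^2=(1-\beta_i)\rho_i-B^2.
\end{equation}
Let $k_i$ be the common value of the two sides. We claim that $k_i\ge0$ and $0\le\rho_i\le1$ for all $i$. Put $e_i=\rho_i-\alpha_i$ and $e=(\tau-1)(A^2-B^2)\ge0$. By Lemma~\ref{lem:trig}, equation~\eqref{eq:rho} says that $\beta_ie_{i-1}+(1-\beta_i)e_i=e$. Since $e_m=0$,
\[
|e_i-e|=e\prod_{j=i+1}^m\frac{1-\beta_j}{\beta_j}=e\left(\frac BA\right)^{m-i}\frac{D_m}{D_i}\le e.
\]
The last step holds because $D_m=Bs_1$, while $D_0=As_1$ and $D_i\ge Bs_i\ge Bs_1$ for $1\le i\le m$. Hence $\rho_i\ge\alpha_i\ge0$. The right side of~\eqref{eq:rho} now gives $k_i\ge(\tau-1)B^2\ge0$, and then the left side gives $\rho_{i-1}\le1$. This proves the claim.

Let $\hat u=u/B$ and $\hat v=v/A$, and define
\[
\ell_i=\rho_i\hat u+(1-\rho_i)\hat v\qquad(0\le i\le m).
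\]
These functions are non-negative, and $\E\ell_i=1$ by~\eqref{eq:means}. Regard $\beta_i\ell_{i-1}\hat v+(1-\beta_i)\ell_i\hat u$ as a quadratic form in $\hat u$ and $\hat v$. The coefficient of $\hat u^2$ is $B^2+k_i$, that of $\hat v^2$ is $A^2+k_i$, and the three coefficients sum to $1=(A+B)^2$. Therefore
\begin{equation}\label{eq:square}
\beta_i\ell_{i-1}\hat v+(1-\beta_i)\ell_i\hat u=(B\hat u+A\hat v)^2+k_i(\hat u-\hat v)^2\ge1.
\end{equation}

Now take $y_i=\min\{1,\beta_i\ell_{i-1}\hat v\}$. By~\eqref{eq:square}, $1-y_i\le(1-\beta_i)\ell_i\hat u$. So~\eqref{eq:normal} gives, for every $x$,
\[
f(x,y_i)\le\frac{w\beta_i}{A^2}\bigl(1-\E[\ell_{i-1}x]\bigr),\qquad g(x,y_i)\le\frac{w(1-\beta_i)}{B^2}\,\E[\ell_ix].
\]
By Lemma~\ref{lem:trig}, $f(0,y_1)$ and $g(1,y_m)$ are at most $\tau w$. For $1\le i<m$, we have $g(x,y_i)\le\tau w$ if $\E[\ell_ix]\le\alpha_i$, and $f(x,y_{i+1})\le\tau w$ otherwise. Hence $t_m\le\tau w$.

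If $c$ and $p$ are proportional, then $u$ is constant, so $u=B$ and $v=A$ by~\eqref{eq:means}. Then~\eqref{eq:normal} describes the game of Theorem~\ref{thm:prop} with tolerances $A^2/w$ and $B^2/w$, and so $t_m=\tau w$. The last inequality of the theorem follows from $4\theta(1-\theta)\le1$.
\end{proof}

So in the fractional game, and on the unit interval, the Searcher can improve on the trivial guarantee $\min\{K,L\}$ if and only if $w<1$. We call the curve $w=1$ the {\em frontier}.

Suppose the tolerances exceed a point of the frontier by a factor $1+\varepsilon$, so that $w=1/(1+\varepsilon)$. Then $t_m\le1$ as soon as $\tan\frac{\pi}{2m+2}\le\sqrt\varepsilon$. Whatever the densities, the integer $m$ of Theorem~\ref{thm:frac} therefore satisfies
\[
m\le\left\lceil\frac{\pi}{2\arctan\sqrt\varepsilon}\right\rceil-1,
\]
with equality when $c=p$ and $a=b$.

\subsection{Near the Frontier}

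Finally, we find the exact rate at which the jumps approach the frontier. It is governed by
\[
J=\E[uv]=\frac1w\int\frac{c_\theta^2p_\theta^2}{(c_\theta+p_\theta)^3}\in\left(0,\tfrac14\right],
\]
which is the average variance of the coins tossed by the players in the additive game.

\begin{theorem}\label{thm:asym}
For fixed densities and tolerances, as $m\to\infty$,
\[
t_m=w\left(1+\frac{\pi^2J+o(1)}{m^2}\right).
\]
\end{theorem}

\begin{proof}
We build chains for both players from one family of functions. For $\gamma\ge0$ and $|\sigma|+\gamma\le1$, let
\[
\varphi_{\sigma,\gamma}(z)=z\bigl(1+\sigma(1-z)-\gamma(1-z)^2\bigr),\qquad 0<z<1.
\]
For $\sigma<1$, write $\sigma'=\sigma/(1-\sigma)+\gamma$. Expanding gives
\begin{equation}\label{eq:ident}
\begin{aligned}
\frac{1-\varphi_{\sigma,\gamma}(z)}{1-z}&=1-\sigma z+\gamma z(1-z),\\
(1-\sigma)\frac{\varphi_{\sigma',\gamma}(z)}z&=1-\sigma z+(1-\sigma)\gamma z(1-z).
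\end{aligned}
\end{equation}
The definition and the first identity show that $\varphi_{\sigma,\gamma}$ takes values in $[0,1]$.

Suppose that also $|\sigma'|+\gamma\le1$. By \eqref{eq:normal}, \eqref{eq:means} and \eqref{eq:ident}, for all profiles $x$ and $y$,
\begin{align*}
\frac{B\,g(x,\varphi_{\sigma,\gamma}(v))+(1-\sigma)A\,f(x,\varphi_{\sigma',\gamma}(v))}{1-\sigma A}
&=w\left(1+\gamma\,\frac{J-\sigma\E[(1-x)uv]}{1-\sigma A}\right),\\
\frac{A\,f(\varphi_{\sigma,\gamma}(u),y)+(1-\sigma)B\,g(\varphi_{\sigma',\gamma}(u),y)}{1-\sigma B}
&=w\left(1+\gamma\,\frac{J-\sigma\E[(1-y)uv]}{1-\sigma B}\right).
\end{align*}
Each left side is a weighted average of two errors, so it lies between their minimum and their maximum. If $\gamma=0$, both right sides equal $w$. If $|\sigma|\le\eta<1$, both lie between
\[
t^-=w\left(1+\gamma J\,\frac{1-\eta}{1+\eta}\right)\qquad\text{and}\qquad t^+=w\left(1+\gamma J\,\frac{1+\eta}{1-\eta}\right).
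\]

Fix an integer $k\ge4$, let $\eta=1/k$, and let $0<\gamma\le1/(k(k+1))$. Define $\sigma_0=-\eta$ and $\sigma_{j+1}=\sigma_j'$, stopping at the first index $N$ with $\sigma_N>\eta$. This index exists because $\sigma'-\sigma\ge\gamma$. Since $\sigma_N\le1/3+\gamma$, we have $|\sigma_j|+\gamma\le1$ throughout. The Hider chain with $x_j=\varphi_{\sigma_j,\gamma}(u)$ shows that
\begin{equation}\label{eq:lower}
t_N\ge t^-.
\end{equation}

For the Searcher, we join three sequences of profiles:
\[
\varphi_{\sigma,0}(v)\ \ \bigl(\sigma=-1,-\tfrac12,\ldots,-\tfrac1{k-1}\bigr),\qquad
\varphi_{\sigma_j,\gamma}(v)\ \ (0\le j\le N),\qquad
\varphi_{\sigma,0}(v)\ \ \bigl(\sigma=\tfrac1k,\ldots,\tfrac12,1\bigr).
\]
The first profile is $v^2$ and the last is $1-u^2$, and $f(0,v^2)=g(1,1-u^2)=w$. Consecutive profiles satisfy the last condition of~\eqref{eq:S} with $t=w$ within the first and third sequences, and with $t=t^+$ within the second. At the two junctions the condition holds with $t=w$, by the monotonicity of $f$ and $g$ and the inequalities
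\[
\varphi_{\sigma_0,\gamma}\le\varphi_{-1/k,\,0},\qquad \varphi_{\sigma_N,\gamma}\ge\varphi_{\sigma_N-\gamma,\,0}\ge\varphi_{1/(k+1),\,0}.
\]
There are $N+2k$ profiles in all, so
\begin{equation}\label{eq:upper}
t_{N+2k}\le t^+.
\end{equation}

It remains to estimate $N$. Let $\psi_j=\arctan(\sigma_j/\sqrt\gamma)$. For $j<N$, let $d_j=\sigma_{j+1}-\sigma_j=\gamma+\sigma_j^2/(1-\sigma_j)$. Then
\[
\tan(\psi_{j+1}-\psi_j)=\frac{\sqrt\gamma\,d_j}{\gamma+\sigma_j\sigma_{j+1}}=\frac{\sqrt\gamma\,d_j}{d_j+\sigma_j\gamma}.
\]
Since $|\sigma_j\gamma|\le\eta d_j$, each increment $\psi_{j+1}-\psi_j$ lies between $\arctan(\sqrt\gamma/(1+\eta))$ and $\arctan(\sqrt\gamma/(1-\eta))$. As $\gamma\to0$ with $k$ fixed, $\psi_N-\psi_0\to\pi$, and hence
\[
\pi(1-\eta)-o(1)\le N\sqrt\gamma\le\pi(1+\eta)+o(1).
\]
For large $m$, the choice $\sqrt\gamma=\pi(1-2\eta)/m$ therefore gives $N\ge m$, and the choice $\sqrt\gamma=\pi(1+2\eta)/m$ gives $N+2k\le m$. Since the critical levels decrease, \eqref{eq:lower} and~\eqref{eq:upper} imply that for all large $m$,
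\[
\pi^2J(1-2\eta)^2\,\frac{1-\eta}{1+\eta}\le m^2\left(\frac{t_m}w-1\right)\le\pi^2J(1+2\eta)^2\,\frac{1+\eta}{1-\eta}.
\]
Letting $k\to\infty$ completes the proof.
\end{proof}

Scaling both tolerances changes neither $\theta$ nor $J$. So if they exceed a fixed point of the frontier by a factor $1+\varepsilon$, then $m\sim\pi\sqrt{J/\varepsilon}$ as $\varepsilon\to0$. With unit fines, the value of the fractional game is
\[
1-\frac{1+o(1)}{\pi}\sqrt{\frac\varepsilon J}.
\]

For a non-proportional example, take $c(z)=2z$ and $p(z)=2(1-z)$ on $[0,1]$, with $a=b$. By symmetry and concavity we may take $\theta=1/2$, so $u(z)=z$, $w=1/(6a)$ and $J=1/5$. Also $t_1=1/(4a)$: the average of $f(0,y)$ and $g(1,y)$ is at least $\int\min\{z,1-z\}/a$, and the indicator of $[0,1/2]$ makes both equal to this number. The value is therefore $0$ for $a\ge1/4$ and $\min\{K,L\}$ for $a\le1/6$. In between it passes through $V_2,V_3,\ldots$, and the $m$th jump is at $a=\frac16+(\pi^2/30+o(1))/m^2$.

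\section{Conclusions}

We have studied alignment games in which each kind of error is fined only when it exceeds a tolerance. Table~\ref{tab:summary} collects the results. The fines determine the heights $V_m$ of a staircase, and the densities determine where its steps occur. The additive alignment game locates the frontier on which the steps accumulate, and its optimal strategies determine their asymptotic spacing.

\begin{table}[ht]
\centering
\caption{Summary of values and critical levels}\label{tab:summary}
\small
\begin{tabular}{lll}
\toprule
\textbf{Setting}&\textbf{Condition}&\textbf{Result}\\
\midrule
Fractional game&$t_m\le1<t_{m-1}$&value $V_m$\\
Unit interval&$t_m<1<t_{m-1}$&value $V_m$\\
Either of these&$w\ge1$&value $\min\{K,L\}$\\
Discrete game&$t_m\le1-\eta$, $t_{m-1}\ge1+\eta$&value within $(K+L)e^{-2\eta^2/\Delta}$ of $V_m$\\
\midrule
Proportional densities&$c=p$, $c(Q)=1$&$1/t_m=a+b+2\sqrt{ab}\cos\frac\pi{m+1}$\\
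General densities&$m\ge1$&$w<t_m\le w/\cos^2\frac\pi{2m+2}$\\
General densities&$m\to\infty$&$t_m/w-1\sim\pi^2J/m^2$\\
\bottomrule
\end{tabular}
\end{table}

Some questions remain. On the curves $t_m=1$ we have solved the fractional game, but for the game played with sets we have only the bounds of Theorem~\ref{thm:cont}(iii). For general densities the optimal chains come from a fixed point theorem, and we do not know whether they can be computed efficiently. Finally, Lemma~\ref{lem:mix} uses the fact that the two fines are added. It would be interesting to know whether a staircase persists, for general densities, when a single fine is charged for breaching either tolerance.

\begin{thebibliography}{99}

\bibitem[Alpern et~al.(2010)]{AFK}
Alpern, S., Fokkink, R., and Kikuta, K. (2010). On Ruckle's conjecture on accumulation games. {\em SIAM Journal on Control and Optimization}, 48:5073--5083.

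\bibitem[Baston et~al.(1989)]{BBF}
Baston, V.~J., Bostock, F.~A., and Ferguson, T.~S. (1989). The number hides game. {\em Proceedings of the American Mathematical Society}, 107:437--447.

\bibitem[Blackwell(1956)]{Blackwell}
Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. {\em Pacific Journal of Mathematics}, 6:1--8.

\bibitem[Gerum and Lidbetter(2025)]{GL}
Gerum, P.~C.~L. and Lidbetter, T. (2025). Alignment games. arXiv preprint, September 2025.

\bibitem[Hoeffding(1963)]{Hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\em Journal of the American Statistical Association}, 58:13--30.

\bibitem[Ismail and Li(1992)]{IL}
Ismail, M.~E.~H. and Li, X. (1992). Bound on the extreme zeros of orthogonal polynomials. {\em Proceedings of the American Mathematical Society}, 115:131--140.

\bibitem[Kakutani(1941)]{Kakutani}
Kakutani, S. (1941). A generalization of Brouwer's fixed point theorem. {\em Duke Mathematical Journal}, 8:457--459.

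\bibitem[Kikuta and Ruckle(2002)]{KR}
Kikuta, K. and Ruckle, W.~H. (2002). Continuous accumulation games on discrete locations. {\em Naval Research Logistics}, 49:60--77.

\bibitem[Komisarski(2021)]{Komisarski}
Komisarski, A. (2021). Nontransitive random variables and nontransitive dice. {\em American Mathematical Monthly}, 128:423--434.

\bibitem[Pomeau and Manneville(1980)]{PM}
Pomeau, Y. and Manneville, P. (1980). Intermittent transition to turbulence in dissipative dynamical systems. {\em Communications in Mathematical Physics}, 74:189--197.

\bibitem[Ruckle(1983)]{Ruckle}
Ruckle, W.~H. (1983). {\em Geometric Games and Their Applications}. Pitman.

\bibitem[Sion and Wolfe(1957)]{SW}
Sion, M. and Wolfe, P. (1957). On a game without a value. In {\em Contributions to the Theory of Games III}, pages 299--306. Princeton University Press.

\bibitem[Usiskin(1964)]{Usiskin}
Usiskin, Z. (1964). Max-min probabilities in the voting paradox. {\em Annals of Mathematical Statistics}, 35:857--862.

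\bibitem[Wall(1948)]{Wall}
Wall, H.~S. (1948). {\em Analytic Theory of Continued Fractions}. Van Nostrand.

\end{thebibliography}

\end{document}
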